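# RECTIFIABILITY OF MINIMAL TIME PROJECTIONS FOR ALMOST EVERY ROTATION OF A CONVEX DYNAMICS OF DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all minimal time projections on an arbitrary closed target in $\mathbb R^n$, for a bounded convex dynamics spanning a subspace of dimension $k<n$. If $k\ge3$, then for almost every rotation of the dynamics this set lies, up to zero area, in an $(n-1)$-rectifiable set that depends only on the target. For $k=2$ the corresponding statement holds inside almost every plane of motion, and for $k=1$ it fails. When $k>4j$, we also prove that the points at which a slice of the target has $j$ independent Fréchet normals form an $(n-j)$-rectifiable set, for almost every direction of the $k$-dimensional slices.

**Keywords.** Minimal time function; Moving target; Fréchet normal cone; Rectifiability; Visible part; Favard measure.

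## 1. INTRODUCTION

Fix a nonempty closed *target* $\Omega\subset\mathbb R^n$ and a nonempty bounded *dynamics* $F\subset\mathbb R^n$. The *minimal time function* and, where it is finite, the *minimal time projection* are
$$T^F_\Omega(x):=\inf\{t\ge0:(x+tF)\cap\Omega\ne\emptyset\},\qquad \Pi_F(x;\Omega):=\big(x+T^F_\Omega(x)F\big)\cap\Omega. \tag{1.1}$$
For their variational analysis, see, e.g., [1, 5, 11, 12]. Nguyen and Qin [13] observed that $T^F_\Omega$ does not change if $F$ is replaced by $\widehat F:=[0,1]F$. They also observed that the distance $\rho(z,x)=d(x;G(z))$ to a moving target is the minimal time function with target $\operatorname{gph}G$ and dynamics $\{0\}\times\mathbb B$. This leads to the class of dynamics for which $\widehat F$ is convex and has dimension $k$, possibly smaller than $n$. For closed $\widehat F$ in this class, they proved that
$$\widehat\partial T^F_\Omega(x)\subset\widehat N(\omega;\Omega)\cap\{x^*:\sigma_F(-x^*)=1\},\qquad x\notin\Omega,\ \omega\in\Pi_F(x;\Omega), \tag{1.2}$$
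with equality if $F$ is a singleton. The normals in (1.2) are taken at points of the *reached set*
$$\mathcal R_F(\Omega):=\bigcup\{\Pi_F(x;\Omega):0<T^F_\Omega(x)<\infty\}.$$
We ask whether this set is hypersurface-like, so that it carries a normal field, when no regularity is imposed on $\Omega$.

The two extreme cases are known. If $k=n$, every reached point has an exterior cone, so $\mathcal R_F(\Omega)$ lies on countably many Lipschitz hypersurfaces; see [8, Lemma 15.13], and [10] for a finer stratification. If $k<n$, the reached set can have dimension $n$ (Example 3.1), and one has to rotate the dynamics generically. For $k=1$ this is the visibility problem of fractal geometry. After the estimates of Orponen [14] and Dąbrowski [2], Orponen and Rutar proved that almost every visible part of a planar compact set has dimension at most $3/2$; see [15, Theorem 1.4]. He, Jian and Liang [7] deduced the bound $n-1/2$ in $\mathbb R^n$. These bounds are sharp [7, 15], so the long conjectured bound $n-1$ is false.

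We treat the intermediate dimensions, for which we know of no earlier rectifiability result. Let $\widehat F$ be bounded and convex with $3\le k<n$. We show that $\Omega$ contains one $(n-1)$-rectifiable set $\Sigma$, independent of $F$, such that
$$\mathcal H^{n-1}\big(\mathcal R_{gF}(\Omega)\setminus\Sigma\big)=0\qquad\text{for almost every }g\in O(n).$$
Moreover, the mean area of the part reached at times at least $r$ is controlled, on pieces of diameter at most $r$, by the mean area of orthogonal projections. For $k=2$ we prove that the reached set lies in $\Sigma$, up to zero length, in almost every plane of motion (Theorem 3.2). The normals of $\Sigma$ give an optimality condition that applies even where the right side of (1.2) is empty (Corollary 3.1). Theorem 3.1 gives the analogous results in codimension $j$ when $k$ is large enough in terms of $j$.

From [2, 14] we take the idea of controlling the planes that miss a set by the Sobolev regularity of projected Frostman measures. Our use of the Blaschke–Petkantschin formula goes back to Drury [4]. The new step is a packing inequality with no loss in the scale (Proposition 3.1). It comes from detecting obstacles with $k$-planes and then counting them along planes of lower dimension.

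## 2. NOTATIONS AND DEFINITIONS

We write $\mathbb B(x,r)$ and $\mathbb B^o(x,r)$ for closed and open Euclidean balls, $\mathbb B$ for the closed unit ball, and $d(x;E)$ for the distance to $E$. We put $\|F\|:=\sup_{v\in F}\|v\|$ and $\sigma_F(x^*):=\sup_{v\in F}\langle x^*,v\rangle$. The Fréchet normal cone $\widehat N(\omega;E)$ consists of all $x^*$ with $\langle x^*,y-\omega\rangle\le o(\|y-\omega\|)$ as $y\to\omega$ in $E$. For a subspace $Y$, set
$$\widehat N_Y(\omega;\Omega):=Y\cap\widehat N\big(\omega;\Omega\cap(\omega+Y)\big).$$
If $\Omega=\operatorname{gph}G$ and $Y$ is the space of the variable $x$, this is the normal cone to $G(z)$. The dimension of a convex set containing $0$ is the dimension of its span.

For $1\le j\le k<n$ we regard $W:=\mathbb R^j\subset V:=\mathbb R^k$ as coordinate subspaces of $\mathbb R^n$, and $O(k)$ as a subgroup of $O(n)$. The completed Haar probability on $O(n)$ is denoted by $dg$. Let $p_g$ be the orthogonal projection onto $(gW)^\perp$, and let $\pi_gx$ be the $V^\perp$-component of $g^{-1}x$.

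Put $s:=n-j$. Hausdorff measure and Hausdorff content are denoted by $\mathcal H^s$ and $\mathcal H^s_\infty$. A set is *$s$-rectifiable* if countably many $s$-dimensional $C^1$ submanifolds cover it up to an $\mathcal H^s$-null set. The *Favard measure* of a compact set $E$ is
$$\operatorname{Fav}_s(E):=\int\mathcal H^s(p_gE)\,dg.$$
We write $|A|$ for Lebesgue measure, $|\mu|$ for the mass of a measure, and $\mathcal F\mu(\xi):=\int e^{-i\langle x,\xi\rangle}d\mu(x)$.

We use the following known facts.

**(A)** Every bounded Borel set $E$ carries a measure $\nu$ with $\nu(\mathbb B(x,r))\le r^s$ for all $x,r$ and $\nu(E)\ge c_n\mathcal H^s_\infty(E)$ [8, Theorem 8.8].

**(B)** If $A\subset O(n)\times\mathbb R^n$ is analytic, then $g\mapsto\mathcal H^s(\{x:(g,x)\in A\})$ is measurable [3, 9].

**(C)** The points where a finite Borel measure has positive upper $s$-density form a Borel set of $\sigma$-finite $\mathcal H^s$ measure. Every such set splits into an $s$-rectifiable Borel set and a purely $s$-unrectifiable one. A purely $s$-unrectifiable compact set $E$ with $\mathcal H^s(E)<\infty$ has $\operatorname{Fav}_s(E)=0$, by the Besicovitch–Federer theorem. See [8, Theorems 6.9, 15.6 and 18.1].

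**(D)** There are constants $c,c'>0$ such that, for nonnegative Borel functions $\Phi$,
$$\int\!\!\int_{V^\perp}\Phi(g\zeta)\,d\zeta\,dg=c\int_{\mathbb R^n}\Phi(\xi)\|\xi\|^{-k}d\xi, \tag{2.1}$$
$$\int\!\!\int_{V^k}\Phi(gu_1,\dots,gu_k)\,|\det(u_1,\dots,u_k)|^{n-k}du\,dg=c'\int_{(\mathbb R^n)^k}\Phi. \tag{2.2}$$
The first formula follows from polar coordinates. The second is the Blaschke–Petkantschin formula [16, Theorem 7.2.1]. Also, a uniformly random $j$-dimensional subspace of $V$ passes within distance $1$ of a given nonzero $y\in V$ with probability at most $c_k\|y\|^{j-k}$ [8, Lemma 3.11].

**(E)** For each $j$-element set $I\subset\{1,\dots,k\}$, let $A_I\subset(\mathbb R^n)^I$ be measurable with $|A_I|\le b$. Then the set of all $u\in(\mathbb R^n)^k$ with $(u_i)_{i\in I}\in A_I$ for every $I$ has measure at most $b^{k/j}$. This is the generalized Loomis–Whitney inequality [6].

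## 3. MAIN RESULTS

We first note that exceptional rotations cannot be avoided.

**Example 3.1.** Let $\varphi:[0,1]\to\mathbb R$ be continuous with a graph of Hausdorff dimension $2$. Take $F=\mathbb B\cap V$ and $\Omega=\{x:0\le x_n\le1,\ x_1=\varphi(x_n)\}$. Every nonempty slice $\Omega\cap(z+V)$ is a hyperplane of $z+V$. Hence $\mathcal R_F(\Omega)=\Omega$, which has dimension $n$.

Let $Y$ be a subspace. We denote by $S_j(Y)$ the set of all $\omega\in\Omega$ with the following property. There are $a,\varepsilon>0$ and a closed linear half-space $H'$ of a $j$-dimensional subspace of $Y$ such that
$$y\in Y,\quad\|y\|<\varepsilon,\quad d(y;H')<a\|y\|\quad\Longrightarrow\quad\omega+y\notin\Omega.$$
For $j=1$ the set $H'$ is a ray. To fix the parameters in this definition, let $0<a<1$, let $K$ be compact, and put
$$H:=\{y\in W:y_1\ge0\},\qquad \mathcal C:=\{y\in V:d(y;H)<a\|y\|\},$$
$$P_g(K,a):=\{\omega\in K:(\omega+g\mathcal C)\cap K=\emptyset\}.$$
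Since $\mathcal C$ is $\sigma$-compact, $\{(g,\omega):\omega\in P_g(K,a)\}$ is a $G_\delta$ set. Since $W=H\cup(-H)$, we have
$$\|p_g(\omega-\omega')\|\ge a\|\omega-\omega'\|\quad\text{if }\omega,\omega'\in P_g(K,a)\text{ and }\omega-\omega'\in gV. \tag{3.1}$$
In particular, $p_g$ is injective on $P_g(K,a)$.

Let $\mathcal R^r_F(\Omega)$ be the union of the sets $\Pi_F(x;\Omega)$ with $r\le T^F_\Omega(x)<\infty$.

**Lemma 3.1.**

(i) *If $\dim\widehat N_Y(\omega;\Omega)\ge j$, then $\omega\in S_j(Y)$.*

(ii) *The set $S_j(gV)$ is covered by the sets $P_{gh}(\Omega\cap B,a)$. Here $h$ runs over a fixed countable dense subset of $O(k)$, $a$ is rational, and $B$ is a closed ball with rational center and radius.*

(iii) *Let $j=1$, and let $\widehat F$ be bounded and convex with span $V$. Then $\mathcal R_{gF}(\Omega)\subset S_1(gV)$. Moreover, there are $a,r_0>0$ and finitely many $h_i\in O(k)$, depending only on $F$, such that*
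$$\mathcal R^r_{gF}(\Omega)\cap K\subset\bigcup_iP_{gh_i}(K,a)$$
*for all $g$, all $r>0$ and all compact $K\subset\Omega$ with $\operatorname{diam}K\le r_0r$.*

*Proof.* (i) Take independent normals $x_1^*,\dots,x_j^*$. Let $H'$ consist of the vectors $y$ in their span with $\langle\sum_i x_i^*,y\rangle\ge0$. Then $\max_i\langle x_i^*,y\rangle>0$ on $H'\setminus\{0\}$. By compactness, this maximum is at least a fixed positive multiple of $\|y\|$ on a conic neighborhood of $H'$. The definition of Fréchet normals now gives the claim.

(ii) Let $\omega\in S_j(gV)$ with data $a_0,\varepsilon$ and $H'=gh_0H$, where $h_0\in O(k)$. Choose $a\le a_0/2$, then $h$ with $\|h-h_0\|\le a$, and $B\ni\omega$ with $\operatorname{diam}B<\varepsilon$. If $d(y;hH)<a\|y\|$, then $d(y;h_0H)<a_0\|y\|$. Hence $\omega\in P_{gh}(\Omega\cap B,a)$.

(iii) Choose $y_0\in V$ and $r_0>0$ such that $V\cap\mathbb B(y_0,r_0)$ lies in the relative interior $\operatorname{ri}\widehat F$. Let $\omega=x+tgv\in\Omega$, where $v\in F$ and $t=T^{gF}_\Omega(x)>0$. Every point of $\operatorname{ri}\widehat F$ belongs to $\alpha F$ for some $\alpha\in[0,1)$. Thus
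$$(x+tg\operatorname{ri}\widehat F)\cap\Omega=\emptyset. \tag{3.2}$$
In particular, $r_0<\|y_0-v\|\le2\|F\|$.

Put $b:=r_0/(2\|F\|)$, and let $u\in V$ be a unit vector within distance $b$ of $(y_0-v)/\|y_0-v\|$. Then $v+\|y_0-v\|u\in\operatorname{ri}\widehat F$. By convexity and (3.2), $\omega+t'gu\notin\Omega$ for $0<t'\le r_0t$. It remains to take $a=b/4$ and to choose the $h_i$ so that the vectors $h_ie_1$ are $b/2$-dense in the unit sphere of $V$. □

Until the end of the proof of Proposition 3.2, we assume that
$$m:=2\lfloor j/2\rfloor,\qquad\beta\in\{0,j\},\qquad k=j+\beta+2m+1<n. \tag{3.3}$$
Then $m$ is even, $m\ge j-1$ and $k\ge2j$. The basic cases are $j=1$, $m=0$, with $(\beta,k)=(1,3)$ or $(0,2)$. The symbol $\lesssim$ hides constants depending only on $n,j,\beta,a$.

Write $P_g=P_g(K,a)$ and define Borel measures
$$\lambda_g(E):=\begin{cases}\mathcal H^s(E\cap P_g),&\text{if }\beta=j,\\ \mathcal H^s\big(p_g(E\cap P_g)\big),&\text{if }\beta=0.\end{cases}$$
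The second one is a measure because $p_g$ is injective on $P_g$. By (B), $\lambda_g(E)$ is measurable in $g$.

Let $Q$ be a half-open unit cube of the integer lattice, with center $x_Q$. If $\beta=0$, set $c_g(Q):=\min\{1,\lambda_g(Q)\}$. If $\beta=j$, set
$$c_g(Q):=\sup_\nu\nu(P_g\cap Q),$$
where $\nu$ runs over the measures on $K$ with $|\nu|\le1$ and $\nu(\mathbb B^o(x,r))\le r^s$ for all $x,r$. These measures form a compact metrizable space, so $\{g:c_g(Q)>\theta\}$ is analytic and hence measurable. By (A) and the mass distribution principle,
$$\mathcal H^s_\infty(P_g\cap Q)\lesssim c_g(Q)\lesssim\lambda_g(Q)\ \text{ if }\beta=j,\qquad\lambda_g(Q)\lesssim c_g(Q)\le\lambda_g(Q)\ \text{ if }\beta=0. \tag{3.4}$$

Fix $\theta,\kappa\in(0,1)$. Let $\mathcal Q=\mathcal Q(\theta,\kappa)$ be the finite family of cubes $Q$ for which $\{g:c_g(Q)>\theta\}$ has measure at least $\kappa$. Our aim is to bound $M:=\#\mathcal Q$.

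For $Q\in\mathcal Q$, choose a measurable set $O_Q\subset\{g:c_g(Q)>\theta\}$ of measure exactly $\kappa$. For $g\in O_Q$, restricting and scaling down the measure in the definition of $c_g(Q)$ gives a measure $\nu_{g,Q}$ of mass $\theta$ on $P_g\cap Q$. It satisfies $\nu_{g,Q}(\mathbb B(x,r))\lesssim r^s$. Moreover, for $r\le1\le L$,
$$\sum_{Q:\,g\in O_Q}\nu_{g,Q}\big(\mathbb B(x,L)\cap\pi_g^{-1}\mathbb B(z,r)\big)\lesssim L^{k-j+\beta}r^{n-k-\beta}. \tag{3.5}$$
For $\beta=j$, this follows by covering the set with $\lesssim(L/r)^k$ balls of radius $r$. For $\beta=0$, the sum is at most the $\mathcal H^s$ measure of the image of the set under $p_g$. We shall not need $\nu_{g,Q}$ to be measurable in $g$.

Let $\mathcal C':=\{y\in V:d(y;H)\le a\|y\|/2\}$. For $L\in\{1,2,4,\dots\}$, put
$$N_L(Q,g):=\#\{Q'\in\mathcal Q:L\le\|x_{Q'}-x_Q\|<2L,\ d(x_{Q'}-x_Q;g\mathcal C')\le1\}.$$
Clearly $N_L(Q,g)\lesssim L^k$. A cone that misses $K$ may still pass through cubes of $\mathcal Q$, and the next lemma limits how often this happens.

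**Lemma 3.2.** *For every $L\in\{1,2,4,\dots\}$,*
$$\sum_{Q\in\mathcal Q}\int_{O_Q}N_L(Q,g)^2\,dg\lesssim L^{2(k-j)-1}\theta^{-2}M.$$

*Proof.* Fix a power of two $L_0>24\sqrt n/a$. The claim is trivial for $L<L_0$, so let $L\ge L_0$.

For each $Q\in\mathcal Q$, let $\mu_Q$ be one of the measures $\nu_{g,Q}$, chosen once and for all. For each dyadic cube $R$ of side $L/L_0$, put $\mu_R:=\sum_{Q\subset R}\mu_Q$. Let $N_{L,R}(Q,g)$ be the number of cubes counted by $N_L(Q,g)$ that lie in $R$. For given $Q$, only $\lesssim1$ cubes $R$ can contribute, and $\sum_R|\mu_R|=\theta M$. It is therefore enough to prove, for each $R$, that
$$\theta^3\sum_{Q\in\mathcal Q}\int_{O_Q}N_{L,R}(Q,g)^2\,dg\lesssim L^{2(k-j)-1}|\mu_R|. \tag{3.6}$$

*Step 1: the plane misses the support of $\mu_R$.* Let $f$ be the image of $\mu_R$ under $\pi_g$. Suppose that $N_{L,R}(Q,g)\ne0$ and $\omega\in P_g\cap Q$. Let $y\in V$ satisfy $\omega+gy\in\overline R$. There is $y'\in\mathcal C'$ with $\|y'\|\ge L/2$ and
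$$\|y-y'\|\le1+\tfrac12\sqrt n+\sqrt nL/L_0\le3\sqrt nL/L_0<\tfrac a4\|y'\|.$$
Hence $d(y;H)<\frac{3a}4\|y'\|\le a\|y\|$, that is, $y\in\mathcal C$. It follows that $\omega+gV$ misses the compact set $K\cap\overline R$. So $z:=\pi_g\omega$ is at a positive distance from the support of $f$.

*Step 2: a pointwise estimate.* Choose even Schwartz functions $\phi,\chi$ on $V^\perp$ as follows. The function $\phi$ is nonnegative, it is positive on $\mathbb B(0,1+\sqrt n)$, and $\mathcal F\phi$ is supported in $\mathbb B$. The function $\mathcal F\chi$ equals $1$ on $\mathbb B$ and is supported in $2\mathbb B$. Put $\chi_l:=2^{l(n-k)}\chi(2^l\,\cdot)$.

Let $q$ be the Taylor polynomial of $\mathcal F\phi$ at $0$ of order $m$. Since $\phi$ and $m$ are even, $\mathcal F\phi(\zeta)-q(\zeta)=O(\|\zeta\|^{m+2})$. With $D=-i\nabla$, define
$$f_0:=f*\big(\phi-q(D)\chi_0\big),\qquad f_l:=f*q(D)(\chi_{l-1}-\chi_l)\quad(l\ge1).$$
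By Step 1 and the rapid decay of the derivatives of $\chi$, we have $(f*q(D)\chi_l)(z)\to0$. Thus $(f*\phi)(z)=\sum_lf_l(z)$. Every cube counted by $N_{L,R}(Q,g)$ is mapped by $\pi_g$ into $\mathbb B(z,1+\sqrt n)$. Consequently,
$$\theta N_{L,R}(Q,g)\lesssim(f*\phi)(z)\le\sum_{l\ge0}|f_l(\pi_g\omega)|. \tag{3.7}$$

*Step 3: integration in $\omega$.* Fix $g$. Sum the measures $\nu_{g,Q}$ over all $Q$ with $g\in O_Q$ and $N_{L,R}(Q,g)\ne0$, and let $\eta$ be the image of this sum under $\pi_g$. These cubes lie in a ball of radius $\lesssim L$, so (3.5) gives
$$\big\|\,|\chi_{l+1}|*\eta\,\big\|_\infty\lesssim L^{k-j+\beta}2^{l\beta}.$$
Since $\mathcal Ff_l$ is supported in $2^{l+1}\mathbb B$, we have $f_l=f_l*\chi_{l+1}$. By the Cauchy–Schwarz inequality, $|f_l|^2\lesssim|f_l|^2*|\chi_{l+1}|$. Hence
$$\int|f_l|^2d\eta\lesssim L^{k-j+\beta}2^{l\beta}\|f_l\|_2^2.$$
Now square (3.7), integrate it against $\nu_{g,Q}$, and sum over $Q$. This gives
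$$\theta^3\sum_{Q:\,g\in O_Q}N_{L,R}(Q,g)^2\lesssim L^{k-j+\beta}\Big(\sum_{l\ge0}2^{l\beta/2}\|f_l\|_2\Big)^2. \tag{3.8}$$
Both sides are measurable in $g$.

*Step 4: integration in $g$.* The Fourier transform of $\psi:=t^n\mathbf 1_{\mathbb B(0,1/t)}$ is $\gtrsim1$ on $t\mathbb B$. By Plancherel's theorem,
$$\int_{t\mathbb B}|\mathcal F\mu_R|^2\lesssim\|\mu_R*\psi\|_\infty\|\mu_R*\psi\|_1\lesssim\begin{cases}t^j|\mu_R|,&\text{if }t\ge1,\\ \min\{1,(tL)^n\}\,|\mu_R|,&\text{if }t\le2.\end{cases} \tag{3.9}$$
Here we used that $\mu_R(\mathbb B(x,r))$ is $\lesssim r^s$ for $r\le1$ and $\lesssim\min\{r,L\}^n$ for $r\ge1/2$.

We have $\mathcal Ff(\zeta)=\mathcal F\mu_R(g\zeta)$. For $l\ge1$, the function $\mathcal Ff_l$ vanishes unless $2^{l-1}\le\|\zeta\|\le2^{l+1}$. So (2.1), (3.9) and (3.3) give
$$\int\|f_l\|_2^2\,dg\lesssim2^{l(2m-k+j)}|\mu_R|=2^{-l(\beta+1)}|\mu_R|.$$
For $l=0$, note that $2m+4-k=3-j-\beta\ge1-2m$ and $\min\{1,(tL)^n\}\le(tL)^{2m}$. Summing over dyadic $t\le2$, we get
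$$\int\|f_0\|_2^2\,dg\lesssim\int_{2\mathbb B}\|\xi\|^{2m+4-k}|\mathcal F\mu_R|^2d\xi\lesssim\sum_tt^{1-2m}(tL)^{2m}|\mu_R|\lesssim L^{2m}|\mu_R|.$$
By Minkowski's inequality, the integral of the right side of (3.8) is $\lesssim L^{k-j+\beta+2m}|\mu_R|$. Since $\beta+2m=k-j-1$, this is (3.6). □

We next count cubes along $j$-dimensional planes. Let $\mathcal E$ be the set of linear maps $\Psi:W\to\mathbb R^n$ with $\|\Psi\|\le2$, equipped with Lebesgue measure. Put $K^+:=K+\sqrt n\,\mathbb B$ and
$$N(Q,\Psi):=\#\{Q'\in\mathcal Q:d(x_{Q'}-x_Q;\Psi H)\le1\}.$$

**Lemma 3.3.** *For every $A\ge1$,*
$$\sum_{Q\in\mathcal Q}\big|\{\Psi\in\mathcal E:N(Q,\Psi)\le A\}\big|\lesssim A\operatorname{Fav}_s(K^+).$$

*Proof.* Let $\Psi$ be injective, and let $p$ be the orthogonal projection onto $(\Psi W)^\perp$. Write $\Psi H=\{y\in\Psi W:\langle y,v\rangle\ge0\}$ with $v\in\Psi W$. For each $Q$ with $N(Q,\Psi)\le A$, consider the ball in $(\Psi W)^\perp$ with center $px_Q$ and radius $1/2$. These balls lie in $pK^+$.

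No point belongs to more than $A$ of them. Indeed, among the cubes whose balls contain a given point, choose $Q$ minimizing $\langle x_Q,v\rangle$. Then $N(Q,\Psi)$ counts all of these cubes. Hence
$$\#\{Q:N(Q,\Psi)\le A\}\lesssim A\,\mathcal H^s(pK^+).$$
Now integrate over $\mathcal E$. By rotation invariance, the subspace $\Psi W$ is uniformly distributed. □

Combining the two lemmas, we obtain the packing inequality. Its essential feature is that the exponent is smaller than $1$.

**Proposition 3.1.** *Assume (3.3), and let $\gamma:=1-\frac1{4j+2}$. Then, for every compact $K$ and all $\theta,\kappa\in(0,1)$,*
$$\#\mathcal Q(\theta,\kappa)\lesssim(\theta\kappa)^{-\gamma}\operatorname{Fav}_s(K^+).$$

*Proof.* We may assume that $M>0$. Fix $w_1,\dots,w_k\in W$ such that any $j$ of them are linearly independent. For $u\in(\mathbb R^n)^k$ and a $j$-element set $I\subset\{1,\dots,k\}$, let $\Psi_I(u):W\to\mathbb R^n$ be the linear map sending $w_i$ to $u_i$ for $i\in I$.

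Choose small closed balls $U_i\subset V$ with linearly independent centers close to the $w_i$. We can arrange that every $u\in U:=U_1\times\dots\times U_k$ is a basis of $V$, and that every $\Psi_I(u)$ with $u\in U$ is within $a/4$ of the inclusion map. Then $\Psi_I(gu)\in\mathcal E$ and $\Psi_I(gu)H\subset g\mathcal C'$.

Choose $Q$ uniformly in $\mathcal Q$, then $g$ uniformly in $O_Q$, and independently $u$ uniformly in $U$. Put $\tau:=\theta^2\kappa$. By Lemma 3.2 and the Cauchy–Schwarz inequality,
$$\mathbb E\,N_L(Q,g)\lesssim\min\{L^k,\ L^{k-j-1/2}\tau^{-1/2}\}.$$
The set $U$ lies in a product of balls centered at $0$. So the law of the subspace $\Psi_I(u)W\subset V$ is dominated by a constant multiple of the uniform law. By (D), given $Q$ and $g$, a cube counted by $N_L(Q,g)$ is counted by $N(Q,\Psi_I(gu))$ with probability $\lesssim L^{j-k}$. Every cube $Q'\ne Q$ counted by $N(Q,\Psi_I(gu))$ is counted by some $N_L(Q,g)$. Therefore
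$$\mathbb E\,N(Q,\Psi_I(gu))\lesssim1+\sum_L\min\{L^j,L^{-1/2}\tau^{-1/2}\}\lesssim\tau^{-j/(2j+1)}.$$
By Markov's inequality, there is $A$ with $1\le A\lesssim\tau^{-j/(2j+1)}$ such that the event
$$N(Q,\Psi_I(gu))\le A\quad\text{for all }I$$
has probability at least $1/2$. Let $b_Q$ be its conditional probability given $Q$. Then $\sum_Qb_Q\ge M/2$.

Put $\mathcal E_Q:=\{\Psi\in\mathcal E:N(Q,\Psi)\le A\}$. Since $|\det u|\gtrsim1$ on $U$, formula (2.2) and (E) give
$$\kappa b_Q\lesssim\big|\{v\in(\mathbb R^n)^k:\Psi_I(v)\in\mathcal E_Q\text{ for all }I\}\big|\lesssim|\mathcal E_Q|^{k/j}.$$
As $j/k\le1/2$ and $b_Q\le1$, it follows that $|\mathcal E_Q|\gtrsim\kappa^{1/2}b_Q$. Summing over $Q$ and using Lemma 3.3, we get
$$M\lesssim\kappa^{-1/2}(\theta^2\kappa)^{-j/(2j+1)}\operatorname{Fav}_s(K^+)\le(\theta\kappa)^{-\gamma}\operatorname{Fav}_s(K^+).\qquad\square$$

**Proposition 3.2.** *Assume (3.3), and let $K$ be compact. Then*
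$$\int\lambda_g(K)\,dg\lesssim\operatorname{Fav}_s(K). \tag{3.10}$$
*Moreover, there is an $s$-rectifiable Borel set $\Sigma_K\subset K$ such that $\lambda_g(K\setminus\Sigma_K)=0$ for almost every $g$.*

*Proof.* Consider the Borel measure $\Lambda:=\int\lambda_g\,dg$. For a dyadic cube $Q$ of side $\delta$, put $w(Q):=\int c_g(\delta^{-1}Q)\,dg$, where $c_g$ is formed with the set $\delta^{-1}K$. By (3.4), scaling and Fatou's lemma, every Borel set $E$ satisfies
$$\Lambda(E)\lesssim\liminf_{\delta\to0}\delta^s\sum_{Q\cap E\ne\emptyset}w(Q),\qquad\text{and}\qquad\delta^sw(Q)\lesssim\Lambda(Q). \tag{3.11}$$
For $\beta=j$ we used here that the content of a subset of $Q$ can be computed with covers by subsets of $Q$.

The number $w(Q)$ is the area of the set of all $(\theta,\kappa)\in(0,1)^2$ with $\delta^{-1}Q\in\mathcal Q(\theta,\kappa)$. Each such pair satisfies $\theta\kappa\le w(Q)$. Proposition 3.1, applied to $\delta^{-1}K$, thus gives
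$$\delta^s\sum_{w(Q)\le t}w(Q)\lesssim J(t)\operatorname{Fav}_s(K+\sqrt n\,\delta\mathbb B),\qquad J(t):=\int_0^1\!\!\int_0^1\frac{\mathbf 1_{\{\theta\kappa\le t\}}}{(\theta\kappa)^{\gamma}}\,d\theta\,d\kappa. \tag{3.12}$$
Since $\gamma<1$, we have $J(1)<\infty$ and $J(t)\to0$ as $t\to0$. Since $K$ is compact, the Favard measure in (3.12) tends to $\operatorname{Fav}_s(K)$ as $\delta\to0$. Taking $t=1$ and using $w\le1$, we obtain (3.10). In particular, $\Lambda$ is finite.

For $t>0$, consider the increasing sequence of closed sets
$$E_i:=\{x:\Lambda(\mathbb B^o(x,r))\le tr^s\text{ for all }r\le1/i\}.$$
By (3.11), every sufficiently small cube meeting $E_i$ has $w(Q)\le ct$, where $c\lesssim1$. Then (3.11) and (3.12) give $\Lambda(E_i)\lesssim J(ct)\operatorname{Fav}_s(K)$. Let $i\to\infty$ and then $t\to0$. We find that $\Lambda$ is concentrated on the set of points of $K$ where its upper $s$-density is positive.

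By (C), this set has $\sigma$-finite $\mathcal H^s$ measure. It splits into an $s$-rectifiable Borel set $\Sigma_K$ and a purely $s$-unrectifiable set $Z$. Let $E\subset Z$ be compact with $\mathcal H^s(E)<\infty$. Since $E\cap P_g(K,a)\subset P_g(E,a)$, inequality (3.10) applied to $E$ gives
$$\Lambda(E)\lesssim\operatorname{Fav}_s(E)=0.$$
By inner regularity, $\Lambda(Z)=0$. Hence $\Lambda(K\setminus\Sigma_K)=0$, which proves the second claim. □

We now drop assumption (3.3). Put
$$k_j:=j+4\lfloor j/2\rfloor+1,$$
so that $k_1=2$ and $k_j\le3j+1$.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^n$ be closed and let $1\le j<n$. There is an $(n-j)$-rectifiable Borel set $\Sigma_j\subset\Omega$ such that the following holds for $V=\mathbb R^k$ and almost every $g\in O(n)$.*

(i) *If $k_j+j\le k<n$, then $\mathcal H^{n-j}\big(S_j(gV)\setminus\Sigma_j\big)=0$.*

(ii) *If $k_j\le k<n$, then $\mathcal H^{k-j}\big((S_j(gV)\setminus\Sigma_j)\cap(z+gV)\big)=0$ for almost every $z\in(gV)^\perp$.*

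*Both statements remain true with $\{\omega\in\Omega:\dim\widehat N_{gV}(\omega;\Omega)\ge j\}$ in place of $S_j(gV)$.*

*Proof.* Apply Proposition 3.2 to $K=\Omega\cap B$, for all rational balls $B$, all rational $a\in(0,1)$, and all $\beta\in\{0,j\}$ with $k_j+\beta<n$. Let $\Sigma_j$ be the union of the resulting sets $\Sigma_K$. By Lemma 3.1(ii) and the invariance of Haar measure, it suffices to prove (i) and (ii) with one set $P_g(K,a)$ in place of $S_j(gV)$.

If $k\ge k_j+\beta$, this set is contained in the corresponding set formed with $\mathbb R^{k_j+\beta}$ in place of $V$. Taking $\beta=j$ gives (i).

Taking $\beta=0$ shows that $p_g(P_g(K,a)\setminus\Sigma_j)$ is a null subset of $(gW)^\perp$ for almost every $g$. By Fubini's theorem, its intersection with $z+gV$ is $\mathcal H^{k-j}$-null for almost every $z\in(gV)^\perp$. Now (ii) follows from (3.1). The last assertion follows from Lemma 3.1(i). □

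The case $j=1$ yields our main result on minimal time projections.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^n$ be nonempty and closed. There is an $(n-1)$-rectifiable Borel set $\Sigma\subset\Omega$ such that the following holds whenever $\widehat F$ is bounded and convex of dimension $k<n$.*

(i) *If $k\ge3$, then $\mathcal H^{n-1}\big(\mathcal R_{gF}(\Omega)\setminus\Sigma\big)=0$ for almost every $g\in O(n)$.*

(ii) *If $k\ge2$, then for almost every $g\in O(n)$ the set $\mathcal R_{gF}(\Omega)\setminus\Sigma$ meets almost every translate of $\operatorname{span}gF$ in an $\mathcal H^{k-1}$-null set.*

(iii) *If $k\ge3$, there is a constant $C$, depending only on $n$ and $F$, such that*
$$\int^*\mathcal H^{n-1}\big(\mathcal R^r_{gF}(\Omega)\cap E\big)\,dg\le C\operatorname{Fav}_{n-1}(E)$$
*for all $r>0$ and all compact $E\subset\Omega$ with $\operatorname{diam}E\le r$. Here $\int^*$ is the upper integral.*

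*Proof.* Take $\Sigma=\Sigma_1$. By the invariance of Haar measure, we may assume that $F$ spans $V$. Then (i) and (ii) follow from Lemma 3.1(iii) and Theorem 3.1.

For (iii), write $E$ as a union of compact sets $K$ of diameter at most $r_0r$, whose number depends only on $n$ and $F$. Apply Lemma 3.1(iii) to each $K$. Replacing $V$ by $\mathbb R^3$ only enlarges the sets $P_{gh_i}(K,a)$. So (3.10), with $j=\beta=1$, gives the estimate. □

Cover $\Sigma$, up to a null set, by $C^1$ hypersurfaces $M_1,M_2,\dots$. Let $\mathbf n(\omega)$ be a unit normal to the first $M_i$ that contains $\omega$. This one field supplies multipliers for every dynamics in Theorem 3.2(i).

**Corollary 3.1.** *Assume that $\widehat F$ is bounded and convex of dimension $k$, where $3\le k<n$. For almost every $g\in O(n)$ and $\mathcal H^{n-1}$-almost every $\omega\in\mathcal R_{gF}(\Omega)$, the vector $\mathbf n(\omega)$ is defined and is not orthogonal to $\operatorname{span}gF$. Moreover, whenever $x\notin\Omega$ and $\omega\in\Pi_{gF}(x;\Omega)$, one of the vectors $x^*=\pm\mathbf n(\omega)$ satisfies*
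$$\langle x^*,x-\omega\rangle=T^{gF}_\Omega(x)\,\sigma_{gF}(-x^*)\ge0.$$

*Proof.* Assume that $F$ spans $V$. By Theorem 3.2(i), it is enough to consider $\omega\in\Sigma\cap M_i$, with $\mathbf n$ normal to $M_i$. By Fubini's theorem, for almost every $g$ the vector $\mathbf n(\omega)$ is not orthogonal to $gV$ at almost every such $\omega$.

Near such a point, $M_i$ is a graph $y_1=\varphi(y',z)$, where $(y_1,y')$ are orthonormal coordinates on $gV$ and $z\in(gV)^\perp$. Apply Fubini's theorem and the Lebesgue density theorem in the variable $y'$. They show that almost every $\omega\in\Sigma\cap M_i$ is a density point of $\Sigma$ within the manifold $M_i\cap(\omega+gV)$. At such a point, every vector of $Y:=gV\cap\mathbf n(\omega)^\perp$ lies in the contingent cone of $\Omega\cap(\omega+gV)$.

Let $t=T^{gF}_\Omega(x)$ and $\Delta:=x+tg\operatorname{ri}\widehat F$. This set is convex and open in $\omega+gV$, its closure contains $\omega$, and it misses $\Omega$ by (3.2). If $\omega+y\in\Delta$ for some $y\in Y$, then $\Delta$ would contain a truncated open cone at $\omega$ around $y$. This is impossible, since $y$ is in the contingent cone.

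Hence $\Delta$ lies on one side of $\omega+Y$. For one choice of $x^*=\pm\mathbf n(\omega)$ we therefore have
$$\langle x^*,x-\omega\rangle\ge t\langle-x^*,gv\rangle\qquad\text{for all }v\in\widehat F.$$
Equality holds for the $v\in F$ with $\omega=x+tgv$, and $v=0$ gives nonnegativity. □

The following example shows that these normals need not be Fréchet normals to the target.

**Example 3.2.** Let $A_i$ be a finite $4^{-i}$-dense subset of the sphere with center $0$ and radius $1+2^{-i}$. Take $\Omega=\mathbb B\cup\bigcup_iA_i$ and $F=\mathbb B\cap V$. Then $\widehat N(\omega;\Omega)=\{0\}$ at every point of the unit sphere, so the right side of (1.2) is empty there. However, only countably many translates of $gV$ meet $\bigcup_iA_i$. Hence, for every $g$, almost every point of the unit sphere is reached. At these points $\mathbf n(\omega)=\omega$ is a multiplier as in Corollary 3.1.

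One-dimensional dynamics must be excluded from Theorem 3.2.

**Example 3.3.** Let $\Omega\subset\mathbb R^2$ be the von Koch curve and let $F=\{e_1\}$. Every $1$-rectifiable subset of $\Omega$ has zero length. On the other hand, every line parallel to $ge_1$ that meets $\Omega$ contains a reached point, and these lines fill a strip. Thus (i) and (ii) of Theorem 3.2 fail for every $g$.

**Remark 3.1.** (i) If $F=\bigcup_iF_i$, then $\mathcal R_F(\Omega)\subset\bigcup_i\mathcal R_{F_i}(\Omega)$. So Theorem 3.2(i) extends to nonconvex dynamics that are countable unions of sets satisfying its assumptions.

(ii) We have not decided whether Theorem 3.2(i) holds for $k=2$. In that case the estimates in Step 4 of Lemma 3.2 give no decay in $l$ for the series in (3.8). We also do not claim that the thresholds in Theorem 3.1 are optimal for $j\ge2$.
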